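# A RANDOMIZED ALGORITHM FOR SOLVING AFFINE MONOTONE VARIATIONAL INEQUALITIES AT NEARLY THE FRANK–WOLFE RATE ON POLYTOPES WITH FEW VERTICES

Claude

*Autonomous unpublished manuscript*

We consider a variational inequality whose mapping is affine and monotone, plus possibly the gradient of a smooth convex function, over a set known only through a linear minimization oracle. On any polytope with $N$ vertices and $\log N=\varepsilon^{-o(1)}$, a randomized algorithm reduces the gap to $\varepsilon$ with $\varepsilon^{-1-o(1)}$ oracle calls. The bound involves neither the dimension nor a condition number of the polytope. The exponent is optimal, whereas deterministic algorithms need order $\varepsilon^{-2}$ calls even when $N$ is polynomial in $1/\varepsilon$. On a convex set of Gaussian width $w$, a variant makes $O(w\varepsilon^{-3/2})$ calls, up to logarithms. Only oracle calls are counted.

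*Key words:* Variational Inequality, Gap Function, Linear Minimization Oracle, Randomized Algorithm, Oracle Complexity.

## 1. Introduction

Equilibrium problems are often posed over sets on which linear functions are easy to minimize while projections are costly. This was the premise of Marcotte [16], who decreased the gap function of a monotone variational inequality by querying the feasible set through linear subproblems. His proof that each iteration needs finitely many of them rests on compactness. One would like to know how many are really needed, and in particular whether asymmetry has a price. If the mapping is the gradient of a smooth convex function, the Frank–Wolfe method [5] reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ subproblems in any dimension. Otherwise, the best bound independent of the dimension and conditioning of the feasible set has been $O(1/\varepsilon^2)$, even for bilinear games.

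In this paper we show that, when the asymmetric part of the mapping is affine and the feasible set is a polytope with a moderate number of vertices, almost all of this price is due to determinism. Every deterministic algorithm must pay it, but a Gaussian perturbation of the linear subproblems brings the exponent down from $2$ to $1+o(1)$.

After stating the results, we reduce the problem to a cutting-plane problem, and present and analyze the algorithm. We then treat general convex sets, prove the lower bounds, and specialize to games and traffic assignment.

## 2. Problem formulation. Basic definitions. Main results

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\eta$ denotes a standard Gaussian vector. Let $\Phi\subset\mathbb R^n$ be convex and compact, with diameter at most $D$, and let
$$F(x)=\nabla f(x)+Ax+b .$$
Here $f$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, $\|A\|\le L$, and $A+A^\top$ is positive semidefinite. The variational inequality problem (VIP) asks for $x^*\in\Phi$ such that $\langle F(x^*),x^*-y\rangle\le0$ for all $y\in\Phi$.

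**Definition 1.** The *gap* of $x\in\Phi$ is
$$g(x)=\max_{y\in\Phi}\ \bigl[f(x)-f(y)+\langle Ax+b,x-y\rangle\bigr].$$

It vanishes exactly at the solutions. For $f=0$ it is the gap function of [16], and for $A=0$ it is the error in the objective. In general it lies between $\max_y\langle F(y),x-y\rangle$ and $\max_y\langle F(x),x-y\rangle$.

**Definition 2.** An *oracle* for $\Phi$ maps each $c\in\mathbb R^n$ to a minimizer of $\langle c,\cdot\rangle$ over $\Phi$. We call $\Phi$ an *$N$-polytope* ($N\ge2$) if it is the convex hull of at most $N$ points and the oracle always returns one of them. We say that $\Phi$ has *width at most $w$* ($w\ge1$) if $\mathbb E\max_{y\in\Phi}\langle\eta,y\rangle\le wD$.

An algorithm knows $\nabla f,A,b,L,D$ and either $N$ or $w$. It learns about $\Phi$ only from the oracle, and its cost is the number of calls. Other computations, including exact centroids, are not counted. We write $\kappa=LD^2/\varepsilon$ and assume $\kappa\ge4$.

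**Theorem 1.** *There are randomized algorithms that return $x\in\Phi$ with $g(x)\le\varepsilon$ and whose expected number of oracle calls is at most:*

1. *$\kappa\,\ell^{\,C}\exp\bigl(C\sqrt{\log\kappa\,\log\ell}\,\bigr)$, where $\ell=\log(N\kappa)$, if $\Phi$ is an $N$-polytope;*
2. *$C\,w\,\kappa^{3/2}\log^3(w\kappa)$, if $\Phi$ has width at most $w$.*

*Here $C$ is an absolute constant. The first bound is $\kappa^{1+o(1)}$ whenever $\log N=\kappa^{o(1)}$.*

**Theorem 2.** *Let $F(x,y)=(y,-x)$, and consider polytopes of diameter at most $3$.*

1. *For every deterministic algorithm making at most $T\ge1$ calls, there is a $4T(T+1)$-polytope in $\mathbb R^{8T}$ on which its output is infeasible or has gap at least $1/(2\sqrt T)$.*
2. *Let $m$ be a multiple of $8$ and let $1\le j\le m/2$ be an integer. For every randomized algorithm making at most $m/8$ calls, there is an $m^{j+1}$-polytope in $\mathbb R^{2m}$ on which, with probability greater than $1/4$, its output is infeasible or has gap at least $\sqrt j/m$.*

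Thus on polytopes with $O(\kappa^4)$ vertices the optimal exponent of $\kappa$ is $1$ for randomized algorithms and $2$ for deterministic ones. Taking $j$ large shows that some power of $\log N$ is necessary.

The bound $O(\kappa^2)$ was obtained for variational inequalities by Juditsky and Nemirovski [9], and for saddle point problems in [6, 12, 20]. It is optimal over general convex sets [6, 11]. Faster rates on polytopes [3, 7, 8] involve constants that depend on the instance. For example, Chakrabarti, Farina and Kroer [3] need $O(\kappa\log\kappa)$ calls times the squared ratio of diameter to facial distance. That factor has order $N$ for a simplex and is unbounded for fixed $N$. Classical cutting-plane bounds grow with the dimension.

Closest in spirit are the recent results [2, 13, 17], where about $1/\varepsilon$ first-order queries suffice to minimize a Euclidean-Lipschitz convex function over an $\ell_1$ ball. There the feasible set is known, and computing each query point takes many linear optimizations over it. Here those optimizations are the resource being counted.

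## 3. Properties of the gap function

For fixed $y$, the function $\psi_y(x)=\langle Ax+b,x-y\rangle$ is convex, with
$$\nabla\psi_y(z)=Az+b+A^\top(z-y).$$
This is the formula for the subgradients of the gap function in [16, Proposition 1]. It is affine in $(y,z)$, so linear functions of these subgradients can be optimized with the oracle. Together with the dualization of [9] and the certificates of [18], this reduces the VIP to the following problem.

**Definition 3.** A *cut problem* consists of a margin $\gamma\in(0,\frac14]$, a map $a$ with values in $\mathbb B$, a radius $\rho\ge0$, and a compact set $V$ given by a linear maximization oracle, such that $X=\operatorname{conv}V+\rho\mathbb B\subset\mathbb B$. A *certificate* is a finite family of points $x_t$ and weights $\lambda_t\ge0$, summing to one, with
$$\sum_t\lambda_t\langle a(x_t),x-x_t\rangle<\gamma\quad\text{for all }x\in X. \tag{1}$$

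After one oracle call, a translation and a scaling, we may assume $0\in\Phi$ and $D=L=1$. Fix a solution $x^*$ and put $r^*=\nabla f(x^*)$. Let $\varepsilon\le\frac14$, and suppose we have $x^0\in\Phi$ such that $r_0=\nabla f(x^0)$ satisfies $\|r_0-r^*\|\le2\sqrt\varepsilon$.

Represent a pair $(y,q)\in\mathbb R^{2n}$ by the point $x=\frac15(y,\,q-b-r_0)$, and set
$$V=\bigl\{\tfrac15\bigl(y,\,Az+A^\top(z-y)\bigr):y,z\in\Phi\bigr\},\qquad \rho=\tfrac45\sqrt\varepsilon,\qquad\gamma=\varepsilon/200 .$$
Then $X\subset\mathbb B$, and a maximization over $V$ costs two oracle calls. If $\Phi$ is an $N$-polytope, restrict $y,z$ to its $N$ points, so that $|V|\le N^2$. If $\Phi$ has width at most $w$, then $\mathbb E\max_{v\in V}\langle\eta,v\rangle\le(\sqrt2+2)w/5\le w$.

Let $\hat x$ represent $(\hat y,\hat q)$. If $\|\hat x\|>2$, put $a(\hat x)=-\hat x/\|\hat x\|$. Otherwise let $v$ be the oracle's answer to $\hat q$, and put
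$$a(\hat x)=\tfrac1{40}\bigl(\hat q-F(\hat y),\ v-\hat y\bigr).$$
The two blocks have norms at most $31$ and $11$, so $\|a(\hat x)\|\le1$.

**Proposition 1.** *A certificate for this cut problem yields $\bar v\in\Phi$ with $g(\bar v)\le\varepsilon$ and $\|\nabla f(\bar v)-r^*\|\le\sqrt{2\varepsilon}$.*

**Proof.** A term of (1) with $\|x_t\|>2$ satisfies $\langle a(x_t),x-x_t\rangle\ge1$ on $X$. We may therefore delete such terms and renormalize. For the others, if $x$ represents $(y,q)$ with $y\in\Phi$,
$$200\langle a(x_t),x-x_t\rangle=\langle F(y_t),y_t-y\rangle+\langle q,v_t-y_t\rangle+\langle q_t,y-v_t\rangle ,$$
and the last term is nonnegative.

Put $\bar v=\sum\lambda_tv_t$. For $y\in\Phi$ and $\|r-r_0\|\le4\sqrt\varepsilon$, take $q=r+\nabla\psi_y(\bar v)$. The pair $(y,q)$ is represented by a point of $X$. With $f^*$ the conjugate of $f$, convexity gives
$$\psi_y(y_t)+\langle\nabla\psi_y(\bar v),\bar v-y_t\rangle\ge\psi_y(\bar v),\qquad \langle\nabla f(y_t),y_t-y\rangle\ge\langle r,y_t\rangle-f^*(r)-f(y).$$
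Hence (1) implies
$$f(\bar v)-f(y)+\psi_y(\bar v)<\varepsilon+E(r),\qquad E(r):=f(\bar v)+f^*(r)-\langle r,\bar v\rangle . \tag{2}$$

The function $E$ is $1$-strongly convex, and its minimum $0$ is attained at $\nabla f(\bar v)$. For $y=x^*$, monotonicity and the VIP give $\psi_{x^*}(\bar v)\ge-\langle r^*,\bar v-x^*\rangle$, so the left side of (2) is at least $E(r^*)$.

Let $r^\circ$ minimize $E$ over the ball $\|r-r_0\|\le4\sqrt\varepsilon$. Then $\frac12\|r^*-r^\circ\|^2\le E(r^*)-E(r^\circ)<\varepsilon$. So $r^\circ$ is interior to the ball, and therefore equals $\nabla f(\bar v)$. Take $r=r^\circ$ in (2). $\square$

We apply Proposition 1 with $\varepsilon=\frac14,\frac18,\dots$, starting from $x^0=0$ and using each output as the next $x^0$. In every phase
$$\kappa_0:=1/\gamma+\rho^2/\gamma^2=O(1/\varepsilon).$$
It remains to solve the cut problem.

**Remark.** The rule $x_1=0$, $x_{t+1}=x_t+\gamma a(x_t)$ gives $\sum_{t\le T}\langle a(x_t),x-x_t\rangle\le1/(2\gamma)+T\gamma/2$ on $\mathbb B$. Uniform weights are thus a certificate once $T>\gamma^{-2}$. This recovers the deterministic bound $O(\kappa^2)$.

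## 4. A randomized algorithm for polytopes

In this section $|V|\le N$, and $n$ denotes the dimension of the cut problem. The algorithm builds a vector $p$ that separates $X$ from the points satisfying all cuts with margin $\gamma$. Each cut provides a short step for $p$. The step is rejected if it makes $\langle\xi+p,v\rangle$ too large for some $v\in V$, where $\xi$ is a Gaussian vector drawn once, as in [10]. The direction $v$ is then frozen, as in the edge walk of Lovett and Meka [15]. The frozen directions are handled by the center of gravity method, at a logarithmic cost each. The main point is that few steps are rejected.

Let $k\ge1$ be an integer and $T$ a power of two. Set
$$\Lambda=8\log(NT),\quad R=(3\Lambda)^{k+2},\quad M=T^{1/k},\quad\delta=M^{-2}R^{-6},\quad s=\gamma/\Lambda,\quad\tau=\delta s,$$
and let $B$ be the power of two in $[20\Lambda,40\Lambda)$. We require
$$\tau T\ge24\Lambda,\qquad T\ge2560\,\Lambda^3\rho^2/\gamma^2 . \tag{3}$$
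These conditions imply $T\ge\max\{1/\delta,1/\gamma\}$, $\Lambda\ge100$, and $R\ge\max\{k\Lambda,\,B\Lambda,\,3B(3\Lambda)^k,\,4\pi e^7\}$.

The state consists of an open polyhedron $K$, a subspace $U$ and the vector $p$. Let $P$ be the orthogonal projection onto $U^\perp$. The *centroid* is the mean of the probability density proportional to
$$\mathbf 1_K(x)\exp\bigl(-\langle p,x\rangle/\tau-\|Px\|^2/2s^2\bigr).$$
To *freeze* a vector $v$ with $Pv\ne0$, put $u=Pv/\|Pv\|$, add $u$ to $U$, and intersect $K$ with $\{|\langle u,x\rangle|<2\}$. If $Pv=0$, freezing does nothing. Thus $K$ is always bounded in the directions of $U$, and the centroid exists whenever $K\neq\emptyset$.

**Algorithm A.** Draw a standard Gaussian vector $\xi$. Set $K\leftarrow\mathbb R^n$, $U\leftarrow\{0\}$, $p\leftarrow0$, $t\leftarrow1$. If $K$ ever becomes empty, go to 5.

1. Let $x_t$ be the centroid. $K\leftarrow K\cap\{x:\langle a(x_t),x-x_t\rangle>0\}$.
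2. Let $c$ be the image under $P$ of the new centroid. $d_t\leftarrow\delta c/\max\{s,\|c\|\}$.
3. Let $v_t$ maximize $\langle\xi+p+d_t,\cdot\rangle$ over $V$.
 **If** the maximum is at most $\theta_t:=\Lambda+t/T$, **then** $p\leftarrow p+d_t$ (*serious step*); **else** freeze $v_t$ (*null step*).
4. If $B$ divides $t$, freeze the total displacement of $p$ over the last $B$ iterations. If $t<T$, set $t\leftarrow t+1$ and go to 1.
5. Compute $h=\max_{v\in V}\langle p,v\rangle$, and let $H=\{x\in\mathbb B:\langle p,x\rangle\le h+\rho\|p\|\}$. If there are weights for which the inequality (1) holds on $H$, return them. Otherwise report failure.

Since $H\supset X$, returned weights are always a certificate. By the minimax theorem, step 5 succeeds unless some $x\in H$ satisfies
$$\langle a(x_t),x-x_t\rangle\ge\gamma\quad\text{for all }t. \tag{5}$$
Such an $x$ lies in $K$, so step 5 succeeds if $K$ is empty.

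Let $p_t$ be the value of $p$ at the start of iteration $t$, and let $\Delta_t=p_{t+1}-p_t$. A subscript $I$ denotes summation over $t\in I$. We have $\|\Delta_t\|\le\delta$, and by step 4 the displacements over distinct blocks of $B$ iterations are orthogonal. Hence
$$\|\Delta_I\|^2\le\delta^2B|I|\quad\text{for every dyadic interval }I\subset\{1,\dots,T\}. \tag{6}$$

**Lemma 1.** *If at most $T/B$ steps are null, the final $U$ has dimension at most $2T/B$, and $h<\tau T/8$, then step 5 succeeds.*

**Proof.** We may assume that $K$ stays nonempty. With $m=\dim U$, define
$$\phi_U(x)=12^{-m}(2\pi s^2)^{-(n-m)/2}e^{-\|Px\|^2/2s^2},\qquad \zeta_p(y)=\int_Ke^{-\langle p,x\rangle/\tau}\phi_U(x-y)\,dx,$$
and $\Omega(p)=-\tau\log\sup_y\zeta_p(y)$. The function $\Omega$ is concave by Hölder's inequality. Initially $\Omega(0)=0$.

*Cuts and freezing do not decrease $\Omega$ at any point.* This is clear for cuts. Suppose $u$ is added to $U$, giving $U'$ and $P'$. If $|\langle u,x\rangle|<2$, the normal law $N(\langle u,x\rangle,s^2)$ gives mass at least $1/3$ to $[-2,2]$. Hence
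$$\phi_{U'}(x-y)\le\tfrac14\int_{-2}^2\phi_U(x-P'y-\alpha u)\,d\alpha ,$$
so each new value $\zeta_p(y)$ is bounded by an average of old values.

*A serious step raises the current value of $\Omega$ by at least $0.45\tau$.* A halfspace whose boundary passes through the mean of a log-concave density has mass at least $1/e$ [14, Lemma 5.12]. So step 1 multiplies $\zeta_p(0)$ by at most $1-1/e<e^{-0.45}$. The new function $\zeta_p$ is log-concave by Prékopa's theorem, and $\nabla\log\zeta_p(0)=c/s^2$. Completing the square gives, for every $y$,
$$\zeta_{p+\tau c/s^2}(y)=\zeta_p(y-c)\,e^{-\langle c,y-c\rangle/s^2-\|c\|^2/2s^2}\le\zeta_p(0)\,e^{-\|c\|^2/2s^2}.$$
Thus the new $\Omega(p+\tau c/s^2)$ exceeds the old $\Omega(p)$ by at least $\tau(0.45+\|c\|^2/2s^2)$. Since $d_t=\min\{1,s/\|c\|\}\,\tau c/s^2$, the claim follows from concavity.

At termination, therefore, $\Omega(p)\ge0.44\,\tau T$.

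Now let $x\in\mathbb B$ satisfy (5). Then $x+s\eta\in K$ as soon as $\eta$ has inner product less than $\Lambda$ in absolute value with each of the at most $2T$ normals defining $K$. This event is symmetric in $\eta$ and has probability at least $1/2$. Moreover $\phi_U$ is at least $(s/5)^m$ times the density of $s\eta$. Consequently
$$\zeta_p(x)\ge\tfrac12(s/5)^me^{-\langle p,x\rangle/\tau}.$$
As $\log(5/s)\le\Lambda$ and $m\Lambda\le T/10$, we get $\langle p,x\rangle\ge\tau(0.34\,T-1)\ge\tau T/4$. On the other hand, (3) and (6) give $\rho\|p\|\le\rho\delta\sqrt{BT}\le\tau T/8$. Hence $x\notin H$. $\square$

The next lemma says that a nearly monotone correspondence cannot spread in many directions at a typical Gaussian point. Its proof combines a second moment computation, similar to one in [1], with the inequality of McMullen and Vitale [21]: for compact $Y\subset\mathbb R^n$,
$$\mathbb E\exp\max_{y\in Y}\bigl(\langle\eta,y\rangle-\tfrac12\|y\|^2\bigr)\le\exp\mathbb E\max_{y\in Y}\langle\eta,y\rangle . \tag{7}$$
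Other bounds on near-maximizers of Gaussian processes appear in [19].

**Lemma 2.** *Let $W,E,M,\nu>0$, and let $Y$ be compact and convex with $\mathbb E\max_{u\in Y}\langle\eta,u\rangle\le W$. Let $(\mu_\xi)_{\xi\in\mathcal A}$ be a measurable family of probability measures on $Y$, indexed by a measurable set $\mathcal A\subset\mathbb R^n$. Suppose that:*

(i) *$\langle\xi-\xi',u-u'\rangle\ge-E$ whenever $u\in\operatorname{supp}\mu_\xi$ and $u'\in\operatorname{supp}\mu_{\xi'}$;*

(ii) *$\int e^{-\alpha\|u-z\|^2}d\mu_\xi(u)\le2(\pi M^2/\alpha)^{\nu/2}$ for all $\xi$, $z$ and $\alpha>0$.*

*Then the standard Gaussian measure of $\mathcal A$ satisfies*
$$\Pr(\mathcal A)^2\le2\bigl(4\pi e^3M^2EW/\nu^2\bigr)^{\nu/2}.$$

**Proof.** Put $\beta=\nu/W$ and $\sigma=E/W$, and let $\varphi_\sigma$ be the density of $N(0,\sigma I)$. Define
$$G(z)=\int_{\mathcal A}\int\varphi_\sigma(z-\xi-\beta u)\,d\mu_\xi(u)\,d\Pr(\xi),\qquad Q(z)=\max_{u\in Y}\varphi_{1+\sigma}(z-\beta u).$$
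Then $\int G=\Pr(\mathcal A)$. Also $\int Q\le e^{\beta W}$, by (7) applied to $\beta Y/\sqrt{1+\sigma}$. The Cauchy–Schwarz inequality gives $\Pr(\mathcal A)^2\le e^{\beta W}\int G^2/Q$.

Expand $G^2$ as an integral over $(\xi,u)$ and $(\xi',u')$, and substitute $z'=z-\beta(u+u')/2$. By convexity of $Y$ we have $Q(z)\ge\varphi_{1+\sigma}(z')$. The product of the two Gaussian factors equals
$$\varphi_\sigma(z'-\xi)\,\varphi_\sigma(z'-\xi')\,\exp\Bigl(-\frac{2\beta\langle\xi-\xi',u-u'\rangle+\beta^2\|u-u'\|^2}{4\sigma}\Bigr).$$
By (i) and (ii), the integral of the exponential over $u,u'$ is at most $2e^{\beta E/2\sigma}(4\pi\sigma M^2/\beta^2)^{\nu/2}$. In the remaining integral, let $\xi$ and $\xi'$ range over the whole space. It becomes $\int\varphi_{1+\sigma}^2/\varphi_{1+\sigma}=1$. Substituting the values of $\beta$ and $\sigma$ gives the result. $\square$

Let $\mathcal E$ be the event that $|\langle\xi,v\rangle|\le\Lambda$ for all $v\in V$ and that the projection of $\xi$ onto $\operatorname{span}V$ has squared norm at most $20N$. Then $\Pr(\mathcal E)\ge0.9$. Call a run *regular* if $\mathcal E$ holds and $K$ stays nonempty.

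**Lemma 3.** *The probability of a regular run with more than $T/B$ null steps is less than $0.05$.*

**Proof.** The iterates are determined by the answers $v_t$ and the decisions at step 3. There are thus finitely many possible runs, and all events below are measurable.

Put $q_t=\xi+p_t$. In a regular run, induction gives
$$\langle q_t,v\rangle\le\theta_{t-1}\quad\text{for all }v\in V. \tag{8}$$
At a null step, therefore, $\langle d_t,v_t\rangle>1/T$. Since $d_t$ is orthogonal to all vectors frozen earlier and $\|d_t\|\le1$, the distance from $v_t$ to their span exceeds $1/T=M^{-k}$.

*(a) Levels.* Fix a regular run and a set of *marked* iterations. We assign a level to each null iteration, in chronological order. For $j\ge0$, let $S_t^j$ be the span of the $v_i$ such that $i<t$ is null and is either marked or of level at most $j$. The *level* of a null iteration $t$ is the least $j\ge1$ with $\operatorname{dist}(v_t,S_t^j)>M^{-j}$. It is at most $k$.

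Let $P_t^j$ be the projection onto $(S_t^{j-1})^\perp$. Put $u_t^j=M^{j-1}P_t^jv_t$ if $t$ is null of level $j$, and $u_t^j=0$ otherwise. Then $\|u_t^j\|\le1$. The vectors $u_i^j$ with $i<t$ lie in $S_t^j$, and so does $u_t^j-M^{j-1}v_t$ when $t$ has level $j$. Hence
$$\operatorname{dist}\bigl(u_t^j,\operatorname{span}\{u_i^j:i<t\}\bigr)>1/M\quad\text{if }t\text{ has level }j. \tag{9}$$

*(b) Choice of the marks.* Mark each iteration independently with probability $1/R$, and let $\chi_t$ be the indicator of the mark. The vector $u_t^j$ depends only on earlier marks. If $i<t$ is marked, then $u_i^j\in S_t^{j-1}$, so $u_i^j$ is orthogonal to $u_t^j$. Write
$$u_I^j=R\sum_{t\in I}\chi_tu_t^j+\sum_{t\in I}(1-R\chi_t)u_t^j .$$
The first sum has orthogonal terms and the second is a martingale. Thus $\mathbb E\|u_I^j\|^2\le4R|I|$.

Let $\mathcal D$ be the family of dyadic intervals of length less than $T$. Their total length is at most $\Lambda T$. By Markov's inequality and $k\Lambda\le R$, some set of at most $3T/R$ marks satisfies
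$$\sum_{I\in\mathcal D}\|u_I^j\|^2\le12R^2T\qquad(j=1,\dots,k). \tag{10}$$
Fix such a set for each regular run. Let $n_j$ be the resulting number of null iterations of level $j$.

*(c) Records.* Fix $j$ and drop it from the notation $P_t^j,u_t^j$. Consider the null iterations $i$ that are marked or have level less than $j$. Let $e_i$ be the vectors obtained from their $v_i$ by Gram–Schmidt orthonormalization, in chronological order. The number $\langle q_t,e_i\rangle$ is the same for all $t>i$. Let $\beta_i$ be a nearest multiple of $T^{-3}$ to it.

The *record* of the run is the list of triples $(i,v_i,\beta_i)$. On $\mathcal E$ we have $|\langle q_t,e_i\rangle|\le\sqrt{20N}+T$, so $\beta_i$ takes at most $2NT^4$ values. There are consequently at most $(NT)^{5m}$ records of length $m$.

Fix a record of length $m$ and put $\nu=\lceil\Lambda(m+1)+T/R\rceil$. Let $\mathcal A$ be the set of $\xi$ that produce a regular run with this record and with $n_j\ge\nu$. We claim that
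$$\Pr(\mathcal A)\le\sqrt2\,e^{-\nu}. \tag{11}$$

The record determines $P_t$ and the vector $z_t=\sum_{i<t}\beta_ie_i$, and
$$\|z_t-(I-P_t)q_t\|\le T^{-2}\le\delta M^{1-j}.$$
It therefore determines the sets $V_t=\{v\in V:\|P_tv\|\le M^{1-j}\}$ and the convex functions
$$\Psi_t(x)=\max\Bigl\{0,\ \max_{v\in V_t}M^{j-1}\bigl(\langle x,P_tv\rangle+\langle z_t,v\rangle-\theta_t\bigr)\Bigr\}.$$
By (8), $\Psi_t(q_t)\le\delta$. If $t$ has level $j$, then $v_t\in V_t$ and
$$\theta_t-\langle q_t,v_t\rangle<\langle d_t,v_t\rangle=\langle d_t,P_tv_t\rangle\le\delta M^{1-j}.$$
So the affine piece of $v_t$, whose gradient is $u_t$, has value at least $-2\delta$ at $q_t$. It follows that for every $t$ and every $\omega\in[0,1]$, the vector $\omega u_t$ is a $3\delta$-subgradient of $\Psi_t$ at $q_t$.

Let the $\omega_t$ be independent and uniform on $[0,1]$, and put $w_t=\omega_tu_t$. Then $\mathbb E\|w_I\|^2\le\frac14\|u_I\|^2+\frac1{12}|I|$. By (10), the event
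$$\sum_{I\in\mathcal D}\|w_I\|^2\le8R^2T \tag{12}$$
has probability at least $1/2$. Let $\mu_\xi$ be the law of $w=\sum_tw_t$ conditioned on (12). It is supported in
$$Y=\sum_{t=1}^T\operatorname{conv}\bigl(\{0\}\cup M^{j-1}P_tV_t\bigr).$$
This set depends only on the record, and $\mathbb E\max_{u\in Y}\langle\eta,u\rangle\le T\sqrt{2\log(N+1)}\le RT=:W$.

We check the hypotheses of Lemma 2. For (ii), fix all the $\omega_t$ except those of $\nu$ iterations of level $j$. By (9), $w$ is then uniform on a $\nu$-dimensional parallelepiped of volume at least $M^{-\nu}$. Conditioning on (12) costs a factor of at most $2$. This gives (ii).

For (i), take two runs with $\xi,\xi'\in\mathcal A$, marking the quantities of the second by primes. Adding the two subgradient inequalities for $\Psi_t$ gives $\langle q_t-q_t',w_t-w_t'\rangle\ge-6\delta$. Hence
$$\langle\xi-\xi',w-w'\rangle\ge-6\delta T-\sum_t\langle p_t-p_t',w_t-w_t'\rangle .$$
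The last sum splits into four sums of the form $\sum_t\langle p_t,w_t'\rangle=\sum_{i<t}\langle\Delta_i,w_t'\rangle$. Each pair $i<t$ is split by exactly one dyadic interval into its left half $I$ and its right half $I^+$. By (6), (12) and $B\Lambda\le R$,
$$\Bigl|\sum_t\langle p_t,w_t'\rangle\Bigr|=\Bigl|\sum_I\langle\Delta_I,w'_{I^+}\rangle\Bigr|\le(\delta^2RT)^{1/2}(8R^2T)^{1/2}.$$
So (i) holds with $E=\delta R^2T$. As $\nu\ge T/R$,
$$4\pi e^3M^2EW/\nu^2\le4\pi e^3\delta M^2R^5=4\pi e^3/R\le e^{-4}.$$
Lemma 2 now gives (11).

*(d) Counting.* Summing (11) over all levels and records gives at most
$$k\sum_{m\ge0}\sqrt2\,(NT)^{5m}e^{-\Lambda(m+1)}<0.05 .$$
Outside this event, every regular run satisfies $n_j<\Lambda(m_j+1)+T/R$ for all $j$, where $m_j$ is the length of its $j$th record. Put $D_j=3T/R+n_1+\dots+n_j$. Then $m_j\le D_{j-1}$, and so $D_j\le3\Lambda D_{j-1}$. The number of null steps is at most $D_k\le3(3\Lambda)^kT/R\le T/B$. $\square$

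**Proposition 2.** *Under (3), algorithm A returns a certificate with probability at least $0.85$.*

**Proof.** By Lemma 3 we need only consider a regular run with at most $T/B$ null steps. Then $\dim U\le2T/B$. Moreover $\langle p,v\rangle=\langle\xi+p,v\rangle-\langle\xi,v\rangle\le2\Lambda+1<\tau T/8$ on $V$. Apply Lemma 1. $\square$

**Proof of Theorem 1, part 1.** Put $\ell_0=\log(N\kappa_0)$ and $k=4+\lceil\sqrt{\log\kappa_0/\log\ell_0}\,\rceil$. Conditions (3) hold if
$$T^{1-2/k}\ge\kappa_0(3\Lambda)^{6k+15}.$$
Let $T$ be the least power of two above $\kappa_0^{1+4/k}\ell_0^{\,ck}$, with $c\ge1$. Since $k\log\ell_0\le6\ell_0$, we have $\Lambda\le100c\ell_0$. Also $T^{1-2/k}\ge\kappa_0\ell_0^{\,ck/2}$. The displayed inequality therefore holds when $c$ is a large enough absolute constant, and
$$T\le\kappa_0\,\ell_0^{\,O(1)}\exp\bigl(O(\sqrt{\log\kappa_0\,\log\ell_0}\,)\bigr).$$
In each phase of Section 3, repeat algorithm A, with $N^2$ in place of $N$, until it succeeds. A run makes at most $3T+2$ calls to the oracle for $\Phi$. The expected costs of the phases are dominated by a geometric series. $\square$

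## 5. A modified algorithm for general convex sets

Now let $V$ be any compact set with $\mathbb E\max_{v\in V}\langle\eta,v\rangle\le w$, where $w\ge1$. Instead of rejecting steps, we freeze random vertices in advance.

Put $\Lambda=8\log(2T)$, and define $B$ and $s$ as before. Let $J$ be the power of two in $[400\Lambda^3/\gamma,\,800\Lambda^3/\gamma)$, and put $\delta=(BJ)^{-1/2}$ and $\tau=\delta s$. Let $T$ be the least power of two satisfying $\tau T\ge16w$ and the second inequality of (3). Then $T\ge J$, $\Lambda\ge100$, and
$$T=O\bigl(\Lambda^3(w\gamma^{-3/2}+\rho^2\gamma^{-2})\bigr).$$
Inequality (6) and Lemma 1 remain valid, with the same proofs.

**Algorithm B.** Run algorithm A with two changes.

1. At step 3, always set $p\leftarrow p+d_t$.
2. Before each epoch of $J$ iterations, draw $m=J/B$ independent standard Gaussian vectors $\eta_i$. For each $i$, freeze a maximizer of $\langle p+\eta_i,\cdot\rangle$ over $V$.

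**Proposition 3.** *Algorithm B returns a certificate with probability at least $1/2$.*

**Proof.** Condition on the state at the start of an epoch. Let $v(q)$ denote the maximizer of $\langle q,\cdot\rangle$ over $V$, and put $\Sigma=\mathbb E\,v(p+\eta)v(p+\eta)^\top$. Let $P_i$ be the projection after $i$ samples, and put $Z_i=\Sigma^{1/2}P_i\Sigma^{1/2}$.

We bound $Z_m$ by a recursion of the kind used for randomly pivoted Cholesky factorization [4]. Freezing a sample $v$ gives $Z_{i+1}\preceq Z_i-zz^\top$, where $z=\Sigma^{1/2}P_iv$. Conditionally on the past, $\mathbb E\,zz^\top=Z_i^2$.

Let $r=\lceil\log m\rceil+1$. In an eigenbasis of $Z_{i+1}$, Jensen's inequality gives $\operatorname{tr}Z_{i+1}^r\le\operatorname{tr}(Z_{i+1}Z_i^{r-1})$. Since $\operatorname{tr}Z_i\le1$, Hölder's inequality gives $\operatorname{tr}Z_i^{r+1}\ge(\operatorname{tr}Z_i^r)^{r/(r-1)}$. So the numbers $y_i=\mathbb E\operatorname{tr}Z_i^r$ satisfy
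$$y_{i+1}\le y_i-y_i^{r/(r-1)}.$$
Thus $y_i^{-1/(r-1)}$ grows by at least $1/(r-1)$ at each sample. It follows that $y_m\le(r/m)^{r-1}$ and $\mathbb E\|Z_m\|\le er/m\le e\Lambda B/J$.

Put $G(p)=\mathbb E\max_{v\in V}\langle p+\eta,v\rangle$. The displacement $\Delta$ over the epoch satisfies $P_m\Delta=\Delta$, and $\|\Delta\|\le1$ by (6). By convexity, a change of measure and the Cauchy–Schwarz inequality, with $\Delta$ held fixed,
$$G(p+\Delta)-G(p)\le\mathbb E\langle\Delta,v(p+\Delta+\eta)\rangle=\mathbb E\bigl[\langle\Delta,v(p+\eta)\rangle e^{\langle\Delta,\eta\rangle-\|\Delta\|^2/2}\bigr]\le(e\|Z_m\|)^{1/2}.$$
The sum of the right sides over all epochs has expectation at most $(T/J)\,e\sqrt{\Lambda B/J}<\tau T/32$. With probability at least $1/2$, therefore,
$$h\le G(p)<w+\tau T/16\le\tau T/8$$
at termination. No step is null and $\dim U\le2T/B$, so Lemma 1 applies. $\square$

Part 2 of Theorem 1 follows by summing over the phases as before.

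## 6. Lower bounds

For $F(x,y)=(y,-x)$ and $\Phi=X\times Y$, the gap is
$$g(x,y)=\max_{y'\in Y}\langle x,y'\rangle-\min_{x'\in X}\langle x',y\rangle .$$
Both arguments adapt the sparsity obstruction of [11].

**Proof of Theorem 2, part 1.** Answer the queries as if $X$ were the standard simplex and $Y$ the unit ball of $\mathbb R^{4T}$, always returning extreme points. We may assume that exactly $T$ calls are made. Let $X_0$ and $Y_0$ be the convex hulls of the answers, and let $(x,y)$ be the output.

If $x\notin X_0$, take $\Phi=X_0\times Y_0$, on which the output is infeasible. Otherwise $x$ has at most $T$ nonzero entries. Take for $X$ the whole simplex, and let $Y=\operatorname{conv}(Y_0\cup\{x/\|x\|\})$. Then either $y\notin Y$, or
$$g(x,y)\ge\|x\|-\min_iy_i\ge\frac1{\sqrt T}-\frac1{\sqrt{4T}} .$$
In both cases all answers remain valid for the chosen polytope, which has at most $4T(T+1)$ vertices. $\square$

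**Proof of Theorem 2, part 2.** Let $Y\subset\mathbb R^m$ be the convex hull of the vectors $\mathbf 1_S/\sqrt j$ with $|S|=j$. Let $X_0$ be the standard simplex, and let $X_i$ be its facet $\{x_i=0\}$. Break ties by a fixed order on the vertices of each factor.

If $(x,y)\in X_0\times Y$ and $x$ has at most $m/2$ nonzero entries, then
$$g(x,y)\ge2\sqrt j/m-\sqrt j/m=\sqrt j/m .$$
Suppose the algorithm fails with probability at most $1/4$ on $X_0\times Y$. Then, with probability at least $3/4$, there are more than $3m/8$ indices $i$ such that $x_i>0$ and the $i$th vertex of the simplex was never returned. For each such $i$, the run on $X_i\times Y$ is identical and its output is infeasible. Averaging over $i$ gives an instance with failure probability greater than $9/32$. $\square$

## 7. Application to games and to the traffic assignment problem

Consider a zero-sum game in which each player's pure strategies are at most $N$ vectors in $\mathbb B$, and the payoff is their inner product. Suppose each player can compute a best response to an arbitrary vector. By Theorem 1, an $\varepsilon$-equilibrium can be found with $\varepsilon^{-1-o(1)}$ best responses whenever $\log N=\varepsilon^{-o(1)}$. By Theorem 2, deterministic methods cannot do this.

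In traffic assignment, $\Phi$ is the set of feasible link flows, and an oracle call is an all-or-nothing assignment. The algorithms query link costs of both signs, so we assume an acyclic network. With $K$ origin–destination pairs, each joined by at most $\Pi$ paths, $\Phi$ is a $\Pi^K$-polytope.

Theorem 1 applies to link costs $c_a(x_a)+(Ax)_a$, where each $c_a$ is nondecreasing and $L$-Lipschitz and $A$ is as in Section 2. For affine costs we may take $f=0$, and $g$ is then the total travel cost minus the total shortest path cost. The expected number of assignments is $\kappa^{1+o(1)}$ if $K\log\Pi=\kappa^{o(1)}$. It is $O(\kappa^{2-c'})$ for some $c'>0$ as long as $K\log\Pi\le\kappa^{1-c}$ with $c>0$ fixed.

These are bounds on oracle calls, with large constants, and we make no claim about running time. We do not know whether the exponent $1$ can be attained for all convex sets of small width, or for all Lipschitz monotone mappings.
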